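# A Half-Moment Law for Neural Contextual Bandits Under Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how regret must depend on the reward delay $\tau$ in the neural contextual bandit model of Moghimi, Jose and Moothedath, where delays are i.i.d. and the noise is centred given the feedback observed so far. The governing quantity is the half moment of the delay. For every delay distribution, we construct instances of effective dimension at most $d_*$ on which every algorithm has regret $\Omega(\mathbb E\min\{T,\sqrt{(1+\tau)d_*T}\})$, unless the norm constraint is binding. For a fixed number of arms, a new algorithm, called *Delayed Betting*, matches this bound up to a factor $\sqrt{\log T}$ without knowing the distribution. For finite policy classes and a known distribution, the bounds match up to constants, and the same rate is minimax against adversarial rewards that may depend on the delays. In particular, regret $O(\sqrt T)$ is then attainable if and only if $\mathbb E\sqrt\tau<\infty$. For heavy-tailed delays, this improves polynomially on bounds based on total delay or on skipping.

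## I. Introduction

In a contextual bandit (CB), an agent repeatedly sees feature vectors for $K$ arms, plays one arm, and earns a random reward. Often the reward arrives late because it is produced by events that follow the action. A trade is judged by the price movement until the position closes, and a recommendation by whether the user is still subscribed a month later. Actions with overlapping waiting periods are exposed to the same events. Their rewards are therefore correlated, even if each noise term is unpredictable when the action is taken [2].

When rewards are independent across rounds, delay costs only an additive term in the regret [3]–[5]. Moghimi, Jose and Moothedath [1] bring this line of work to the neural CBs of [6]. For sub-exponential delays they state the rate
$$O\big(\tilde d\sqrt{T\log T}+\tilde d^{3/2}D_+\log^{3/2}T\big),\tag{1}$$
where $\tilde d$ is the effective dimension of the neural tangent kernel (NTK) matrix and $D_+$ is about $2\mathbb E[\tau]$ plus tail terms. Their noise assumption conditions only on rewards that have already been revealed. It thus admits the correlations just described, as well as dependence between a reward and its own delay. We ask for the best regret bound possible under this assumption.

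The closest earlier results concern adversarial rewards. Repeating rewards over blocks shows that a constant delay multiplies the regret by $\sqrt{1+\tau}$ [7]. For $N$ policies and total delay $D_{\rm tot}$, Levy et al. [8] prove the bound $O(\sqrt{(KT+D_{\rm tot})\log N})$. They give a matching lower bound for a particular delay sequence, which they also state for realizable classes. In multi-armed bandits, the total delay can be reduced by skipping the slowest rounds [9], [10]. With independent rounds, heavy-tailed and reward-dependent delays are studied in [11], [12], and [11] finds a transition at tail index $1/2$ when delays are only partially observed. Linear bandits with dependent noise and immediate feedback are treated in [13].

These results do not give the optimal regret for a given delay distribution when pending rewards are dependent. We show that it is the *average, over the delay distribution, of the constant-delay rates*:
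$$\Psi(\Gamma)=\mathbb E\min\Big\{T,\sqrt{(1+\tau)\,\Gamma\, T}\Big\},\tag{2}$$
where $\Gamma$ measures the complexity of the model. Our contributions are as follows.

1. We prove a lower bound of order $\Psi$ for every delay distribution, both for the ReLU NTK and for finite policy classes. For a constant delay this is the classical rate of [7], [8]. The new feature is that the costs of all delay scales add up in a single instance.
2. We give an algorithm with regret $O(\sqrt{K\Gamma T}+\Psi(\Gamma))$. It needs no tail condition, and it allows rewards that never arrive.
3. We show that the noise assumption of [1] is exactly what minimax duality supplies in the adversarial problem. The same law therefore holds for arbitrary bounded rewards.

**Organization:** Section II describes the model. Section III presents the algorithm and the main results, and Section IV proves them. Section V evaluates the rate for specific distributions, and Section VI concludes.

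## II. Problem Setting

### A. Neural Contextual Bandits

In round $t\in[T]$ the agent sees contexts $\mathbf x_{t,1},\dots,\mathbf x_{t,K}$, where $K\ge2$. The contexts are fixed before the game. The agent plays $a_t$ and earns $r_t=h(\mathbf x_{t,a_t})+\xi_t$, where $h$ is unknown and takes values in $[0,1]$. Its regret is
$$R_T=\mathbb E\sum_{t=1}^T\Big(\max_a h(\mathbf x_{t,a})-h(\mathbf x_{t,a_t})\Big).$$

On unit vectors, the depth-$L$ ReLU NTK of [1], [6] is a function $k(s)$ of the inner product $s$. Let
$$\varphi_0(s)=1-\frac{\arccos s}{\pi},\qquad \varphi_1(s)=s\varphi_0(s)+\frac{\sqrt{1-s^2}}{\pi}$$
be the arc-cosine kernels [14]. Set $\Sigma_1=\Theta_1=s$ and
$$\Sigma_{l+1}=\varphi_1(\Sigma_l),\qquad \Theta_{l+1}=\Theta_l\varphi_0(\Sigma_l)+\Sigma_{l+1},\qquad k=\tfrac12(\Theta_L+\Sigma_L),\tag{3}$$
where $L\ge2$. Let $\mathbf H$ be the kernel matrix of all $TK$ contexts and $\mathbf h$ the vector of their mean rewards. For $\lambda>0$, the effective dimension is
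$$\tilde d=\frac{\log\det(\mathbf I+\mathbf H/\lambda)}{\log(1+TK/\lambda)}.$$

We also consider finite classes of policies, where a policy $\pi$ recommends an arm $\pi_t$ in each round. A class is *realizable* if one of its members always recommends an arm of largest mean.

### B. Contextual Bandits with Delayed Feedback

The reward $r_t$ is revealed, with its time stamp, at the end of round $t+\tau_t$. Rounding delays up does not change the protocol of [1], so we take $\tau_t\in\{0,1,\dots\}\cup\{\infty\}$. We write $\tau$ for a generic delay and $p_\tau$ for its distribution.

Let $\mathcal F_{t-1}$ be the agent's information when it chooses $a_t$. This consists of the contexts so far, its past actions, and $(s,\tau_s,r_s)$ for all $s$ with $s+\tau_s\le t-1$. The agent draws $a_t$ from an $\mathcal F_{t-1}$-measurable distribution $p_t$. Put $\mathcal G_t=\mathcal F_t\vee\sigma(\tau_1,\dots,\tau_t)$.

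For $n\ge1$, define the truncated half moment
$$\kappa(n)=\mathbb E\sqrt{\min\{1+\tau,n\}}\in[1,\sqrt n].$$
Then $\Psi(\Gamma)=\kappa(T/\Gamma)\sqrt{\Gamma T}$ for $\Gamma\le T$, and $\Psi(\Gamma)=T$ otherwise. Both functions are nondecreasing. For $c\ge1$ they satisfy $\kappa(cn)\le\sqrt c\,\kappa(n)$ and $\Psi(c\Gamma)\le\sqrt c\,\Psi(\Gamma)$.

### C. Assumptions

**Assumption 1.** The rewards lie in $[0,1]$, and $\mathbb E[\xi_t\mid\mathcal F_{t-1},a_t]=0$.

By Hoeffding's lemma, this implies Assumption 1 of [1] with $R=1/2$. Remark 1 extends our upper bounds to sub-Gaussian noise.

**Assumption 2.** Given $\mathcal G_{t-1}$, the pair $(a_t,\tau_t)$ has distribution $p_t\otimes p_\tau$.

Thus each delay is a fresh draw from $p_\tau$. The last assumption collects the NTK conditions of [1].

**Assumption 3.** Every context is a unit vector whose two halves coincide, $\mathbf H\succ0$, and $2\mathbf h^\top\mathbf H^{-1}\mathbf h\le S^2$.

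## III. Delayed Betting Algorithm

The algorithm maintains a population of *bettors* $z=(\pi,\nu)$, each consisting of a policy and a scale. In every round, each bettor buys tickets on its recommended arm at price $1$. The agent plays each arm with probability proportional to the number of tickets bought on it. When $r_t$ arrives, a ticket from round $t$ pays
$$X_t=\frac{r_t\,\mathbb I\{a_t=\pi_t\}}{p_t(\pi_t)}+1-r_t\ \ge0.\tag{4}$$
These payouts only redistribute the money paid for tickets. The expected profit on a ticket of the optimal policy equals the agent's regret in that round.

Each bettor divides time into its own *sessions*. It keeps its stake constant during a session and abandons its unsettled tickets when the session ends.

---

**Algorithm 1: Delayed Betting**

**Require:** horizon $T$, complexity $\Gamma\ge1$, prior $P_0$ on policies, finite set of scales $\mathcal V\subset[\sqrt K,\infty)$.

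**Initialization:** Set $n=\lceil T/\Gamma\rceil$ and $P=P_0\otimes{\rm Unif}(\mathcal V)$. Give bettor $z=(\pi,\nu)$ the rate $\eta=1/(3200\,\nu\sqrt n)$, capital $W=1$, account $Y=1$ and clock $\chi=0$.

**For** $t=1,\dots,T$:

1. Play $a_t\sim p_t$, where $p_t(a)\propto\sum_zP(z)\,\eta(z)W(z)\,\mathbb I\{\pi_t=a\}$. Then perform steps 2–4 for every bettor.
2. Let $c_t=1+1/(\nu^2p_t(\pi_t))$. Update $\chi\leftarrow\chi+c_t$ and $Y\leftarrow Y-\eta+2c_t/n$.
3. For each reward $r_s$ revealed in round $t$ with $s$ in the current session, update $Y\leftarrow Y+\eta X_s$.
4. If $Y\ge2$, double $W$. Otherwise, if $Y<3/4$ or $\chi\ge n$, halve $W$. If $W$ changed, reset $Y=1$ and $\chi=0$, and start a new session in round $t+1$.

---

The importance weights and the subsidy $2c_t/n$ are adapted from EXP4 and EXP3.P [15]. Aggregating experts through individual bettors follows [16]. The sessions are what allow us to avoid paying for the mean delay.

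For neural CBs we use the *NTK prior*: draw a centred Gaussian process $g$ with covariance $k/\lambda$, and recommend $\pi_t=\arg\max_ag(\mathbf x_{t,a})$. Computing $p_t$ involves only the contexts seen so far. This prior induces a distribution on finitely many arm sequences, so all our priors have finite support. We discard bettors of zero mass, which ensures $p_t(\pi_t)>0$. The default scales are
$$\mathcal V_0=\{2^i\sqrt K:\ 0\le i\le\lceil\tfrac12\log_2T\rceil\}.$$

### A. Main Results: Regret Bounds

Throughout, $p_\tau$ is arbitrary and $C$ denotes a universal constant.

**Theorem 1.** *Fix any algorithm, which may know $p_\tau$.*

*(a) Let $\lambda>0$, $S\ge2$, and let $d_*$ be an integer with $L+1\le d_*\le T$. There is an instance with binary rewards that satisfies Assumptions 1–3, has $\tilde d\le d_*$, and gives*
$$R_T\ge\frac1{40}\min\Big\{\Psi(d_*),\ \frac{ST}{\sqrt{d_*}}\Big\}.$$

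*(b) Let $N\ge2$. There is an instance with binary rewards that satisfies Assumptions 1–2, has a known realizable class of at most $N$ policies, and gives $R_T\ge\Psi(\log_2N)/30$.*

**Theorem 2.** *Under Assumptions 1–2, Algorithm 1 satisfies*
$$R_T\le C\big(\sqrt{K\Gamma T}+\Psi(\Gamma)\big)\tag{5}$$
*in each of the following cases.*

*(a) Assumption 3 holds, $P_0$ is the NTK prior, $\mathcal V=\mathcal V_0$, and*
$$\Gamma\ge1+\lambda S^2+\tilde d\log(1+TK/\lambda)+\log\log(8T).$$

*(b) $P_0$ is uniform on a realizable class of $N\ge2$ policies, $\mathcal V=\mathcal V_0$, and $\Gamma=\log_2N+\log\log(8T)$.*

*(c) $P_0$ is as in (b), $\mathcal V=\{\sqrt K+\kappa(n)\}$, and $\Gamma=\log_2N$.*

Only case (c) uses knowledge of $p_\tau$.

Our last result drops Assumption 1 and realizability. In the *adversarial game*, an adversary who knows all past actions and delays first announces the advice $e_t\in[K]^N$ of $N$ experts. Then $\tau_t\sim p_\tau$ is drawn. The adversary sees $\tau_t$, but not $a_t$, and chooses $y_t\in[0,1]^K$. The agent receives $r_t=y_t(a_t)$ with delay $\tau_t$. Its regret is $\max_i\mathbb E\sum_t\big(y_t(e_{t,i})-y_t(a_t)\big)$.

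**Theorem 3.** *For $N\ge2$ and known $p_\tau$, the minimax regret $R_T^{\rm adv}$ of the adversarial game satisfies*
$$\tfrac1{30}\Psi(\log_2N)\ \le\ R_T^{\rm adv}\ \le\ C\big(\sqrt{KT\log_2N}+\Psi(\log_2N)\big).$$

### B. Discussion on Theorems 1–3

*Tightness.* For finite classes, the bounds match up to universal constants whenever $K=O(\kappa(T/\log_2N)^2)$, and in particular for $K=2$. For larger $K$, the remaining term is the usual delay-free rate, which is unavoidable up to a factor $\sqrt{\log K}$ [17]. For neural CBs with $K,L,\lambda,S$ fixed, the bounds match up to $O(\sqrt{\log T})$ once $T\ge\kappa(T/d_*)^2d_*^2/S^2$.

*Consequence for the rate (1).* Take $K=L=S=2$, $\lambda=1$, $d_*=3$ and the constant delay $\tau=\lfloor\sqrt T\rfloor$. With failure probability $1/T$, the rate (1) would give expected regret $\sqrt T\,{\rm polylog}(T)$. Theorem 1 gives $\Omega(T^{3/4})$. So no algorithm attains (1) under the noise assumption as written in [1]. The gap is in Lemma 2 of [1], whose martingale argument needs the noise to be centred given the pending rewards as well. Our lower bound does not apply under that stronger hypothesis, and it does not contradict the additive bounds known for independent rewards.

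*Tail conditions.* In the other direction, the sub-exponential assumption of [1] is much stronger than necessary. For fixed $K$ and $N$, the minimax regret is $\Theta(\kappa(T)\sqrt T)$. By monotone convergence, this is $O(\sqrt T)$ if and only if $\mathbb E\sqrt\tau<\infty$.

## IV. Regret Analysis: Proofs of Theorems 1–3

### A. The Lower Bound

In the hard instance, a reward records whether a random walk rose during the waiting period. All rounds of a phase read the same walk, each over its own window.

Fix an integer $1\le M\le T$, put $n=\lfloor T/M\rfloor$, and let $0<\delta\le1/\sqrt n$. Divide the rounds into $M$ consecutive phases of length $n$, adding any remainder to the last phase. For $v\in\{\pm1\}^M$, draw shocks $Z_{i,u}\sim\mathcal N(v_i\delta,1)$ for $i\in[M]$ and $u\ge1$, independently of each other and of the delays. For a round $t$ in phase $i$, set
$$w_t=\min\{1+\tau_t,n\},\qquad G_t=\sum_{u=t}^{t+w_t-1}Z_{i,u}.$$
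Arm $1$ pays $\mathbb I\{G_t>0\}$, and every other arm pays $\mathbb I\{G_t\le0\}$. Let $\Phi$ be the standard normal distribution function, and put $\epsilon=\mathbb E\,\Phi(\delta\sqrt{w_t})-\frac12$.

**Lemma 1.** *This instance satisfies Assumptions 1–2. In phase $i$, arm $1$ has mean $\frac12+v_i\epsilon$ and the other arms have mean $\frac12-v_i\epsilon$, where*
$$\delta\kappa(n)/3\le\epsilon\le\delta\kappa(n)/2.$$
*If the contexts do not depend on $v$, then every algorithm has $R_T\ge T\delta\kappa(n)/20$ for some $v$.*

*Proof.* Let $t$ lie in phase $i$, and let $t_i$ be the first round of that phase. If $r_s$ is revealed before round $t$, then $s+w_s-1\le s+\tau_s\le t-1$. Hence $\mathcal G_{t-1}$ and $a_t$ are determined by the agent's random seed, the delays $\tau_1,\dots,\tau_{t-1}$, the shocks of earlier phases, and $Z_{i,t_i},\dots,Z_{i,t-1}$.

For fixed $v$, all of these are independent of $\tau_t$ and $(Z_{i,u})_{u\ge t}$. This gives Assumption 2, and also
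$$\mathbb P(G_t>0\mid\mathcal F_{t-1},a_t)=\mathbb E\,\Phi(v_i\delta\sqrt{w_t})=\tfrac12+v_i\epsilon,$$
which is Assumption 1. The bounds on $\epsilon$ follow from $y/3\le\Phi(y)-\frac12\le y/2$ for $y\in[0,1]$.

Now draw $v$ uniformly. In each of the first $n$ rounds of phase $i$, the decision whether to play arm $1$ is a test of $v_i$. It uses fewer than $n$ samples from $\mathcal N(v_i\delta,1)$ and independent side information. The best such test is the sign of the sample sum, so the error probability is at least $\Phi(-\delta\sqrt n)\ge\Phi(-1)>3/20$. Each error costs $2\epsilon$. Since $Mn\ge T/2$, the average regret is at least $\frac3{10}Mn\epsilon\ge T\delta\kappa(n)/20$. ∎

The next lemma realizes these means in the NTK model.

**Lemma 2.** *Let $S\ge2$, $d_*\ge\max\{L+1,2M+1\}$ and $\epsilon\le S/(4\sqrt M)$. There are contexts in $\mathbb R^{12M}$, not depending on $v$, such that $\tilde d\le d_*$ and the means in Lemma 1 satisfy Assumption 3 for every $v$.*

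*Proof.* We first record some properties of $k$. At $s=1$, the recursion (3) gives $\Sigma_l=1$ and $\Theta_l=l$. At $s=0$ and for $l\ge2$, it gives $1/\pi\le\Sigma_l\le1$ and $\Sigma_l\le\Theta_l\le l-1$. Therefore
$$k(1)=\frac{L+1}2,\qquad k(0)\ge\frac1\pi,\qquad k(1)-k(0)\ge\frac12.\tag{6}$$
The power series of $\varphi_0$ and $\varphi_1$ have nonnegative coefficients, infinitely many of them positive, and $k$ inherits this property. For pairwise non-parallel unit vectors, the entrywise powers of the Gram matrix are positive semidefinite and tend to $\mathbf I$. Hence $\mathbf H\succ0$ for such vectors.

Take an orthonormal basis $\{\mathbf z_c,\mathbf z'_c,\mathbf z''_c\}$ of $\mathbb R^{6M}$, indexed by clusters $c\in[M]\times\{+,-\}$. In phase $i$, assign arm $1$ to cluster $(i,+)$ and the other arms to cluster $(i,-)$. Choose distinct angles $\psi_{t,a}\in[0,1]$ and a small $\vartheta>0$. For a pair $(t,a)$ in cluster $c$, set
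$$\mathbf x_{t,a}=\cos\vartheta\;\mathbf z_c+\sin\vartheta\,\big(\cos\psi_{t,a}\,\mathbf z'_c+\sin\psi_{t,a}\,\mathbf z''_c\big).$$
These are pairwise non-parallel unit vectors. The isometry $\mathbf x\mapsto(\mathbf x,\mathbf x)/\sqrt2$ makes their two halves coincide.

Define $\mathbf y\in\mathbb R^{2M}$ by $y_{(i,\pm)}=\frac12\pm v_i\epsilon$, and let
$$\mathbf G_\vartheta=\big(k(\cos\vartheta)-k(0)\big)\mathbf I+k(0)\mathbf 1\mathbf 1^\top,\qquad\boldsymbol\beta=\mathbf G_\vartheta^{-1}\mathbf y.$$
The function $\sum_c\beta_ck(\langle\mathbf z_c,\cdot\rangle)$ equals $y_c$ at every context in cluster $c$, and its squared kernel norm is $\boldsymbol\beta^\top\mathbf G_0\boldsymbol\beta$. The quantity $\mathbf h^\top\mathbf H^{-1}\mathbf h$ is the least squared norm of any interpolant, so it is no larger. Since $\mathbf y-\frac12\mathbf 1$ is orthogonal to $\mathbf 1$, letting $\vartheta\to0$ and using (6) gives
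$$\boldsymbol\beta^\top\mathbf G_0\boldsymbol\beta\to\frac{M/2}{k(1)-k(0)+2Mk(0)}+\frac{2M\epsilon^2}{k(1)-k(0)}\le\frac\pi4+4M\epsilon^2<\frac{S^2}2.$$

As $\vartheta\to0$, the matrix $\mathbf H$ tends to a matrix of rank at most $2M\le d_*-1$ and trace $TKk(1)\le TK(d_*-1)$. By concavity of the logarithm, the limit of $\tilde d$ is at most $d_*-1$. There are finitely many $v$, so one sufficiently small $\vartheta$ works for all of them. ∎

*Proof of Theorem 1.* Since $n\le T/M$, we have $T\kappa(n)/\sqrt n\ge\Psi(M)$.

For (a), take $M=\lfloor(d_*-1)/2\rfloor\in[d_*/4,d_*]$ and
$$\delta=\min\Big\{\frac1{\sqrt n},\ \frac{S}{2\kappa(n)\sqrt M}\Big\}.$$
Then $\epsilon\le S/(4\sqrt M)$, so Lemma 2 applies. Lemma 1 gives
$$R_T\ge\frac1{20}\min\Big\{\Psi(M),\frac{ST}{2\sqrt M}\Big\}\ge\frac1{40}\min\Big\{\Psi(d_*),\frac{ST}{\sqrt{d_*}}\Big\}.$$

For (b), take $M=\min\{\lfloor\log_2N\rfloor,T\}$ and $\delta=1/\sqrt n$, and let the context reveal the phase. The $2^M$ policies that choose arm $1$ or arm $2$ in each phase form a realizable class. Lemma 1 gives $R_T\ge\Psi(M)/20\ge\Psi(\log_2N)/(20\sqrt2)$. ∎

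### B. The Upper Bound

We prove the next three lemmas in a slightly more general setting, which Theorem 3 requires. Assumption 2 holds and $r_t\in[0,1]$. The conditional means $\mu_t(a)=\mathbb E[r_t\mid\mathcal F_{t-1},a_t=a]\in[0,1]$ and the recommendations $\pi_t$ may be arbitrary $\mathcal F_{t-1}$-measurable quantities. Define
$$\rho_t=\max_a\mu_t(a)-\sum_ap_t(a)\mu_t(a),\qquad\Delta_t(\pi)=\max_a\mu_t(a)-\mu_t(\pi_t).$$
Both lie in $[0,1]$. Write $R_T=\mathbb E\sum_t\rho_t$ and $\Delta(\pi)=\mathbb E\sum_t\Delta_t(\pi)$. By (4),
$$\mathbb E[X_t\mid\mathcal F_{t-1}]=1+\rho_t-\Delta_t(\pi).\tag{7}$$
From now on $n=\lceil T/\Gamma\rceil$, and $W_t$ denotes a bettor's capital at the start of round $t$.

The first lemma shows that the population as a whole cannot become rich.

**Lemma 3.** *Almost surely, $\sum_zP(z)W_{T+1}(z)\le\frac43e^{6T/n}$.*

*Proof.* Let $V_t=\sum_zP(z)W(z)Y(z)$ at the end of round $t$, so that $V_0=1$. Every round starts with $Y\ge3/4$, and $Y$ falls by at most $\eta\le1/4$ during the round. So $Y\ge1/2$ at a halving and $Y\ge2$ at a doubling. Step 4 therefore never increases $WY$.

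The tickets of round $s$ cost $\sum_zP\eta W_s$ in total. By (4) and the definition of $p_s$, we have $\sum_zP\eta W_sX_s=\sum_zP\eta W_s$. Abandoning tickets only reduces the payout. Hence cumulative payouts never exceed cumulative costs.

It remains to bound the subsidy. Since every scale is at least $\sqrt K$ and $\eta\propto1/\nu$,
$$\sum_z\frac{PW_t}{\nu^2p_t(\pi_t)}\le\frac1{\sqrt K}\sum_z\frac{PW_t/\nu}{p_t(\pi_t)}\le\sqrt K\sum_z\frac{PW_t}\nu\le\sum_zPW_t.$$
The subsidy in round $t$ is therefore
$$\frac2n\sum_zPW_tc_t\le\frac4n\sum_zPW_t\le\frac6nV_{t-1}.$$
It follows that $V_t\le1+\frac6n\sum_{s\le t}V_{s-1}$, and so $V_T\le(1+6/n)^T$. The claim follows because $Y\ge3/4$ at the end of round $T$. ∎

The next lemma is where the half moment appears. It bounds how far a bettor's settled payouts can fall behind their conditional means. The proof applies the blocking method [18] separately at each delay scale.

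**Lemma 4.** *Fix a bettor with $\nu\ge\kappa(n)$ and a round $t_0$. Let $J_t=\mathbb I\{\sum_{s=t_0}^tc_s<n\}$ for $t_0\le t\le T$, and let*
$$\Xi_{t_0}=2+\max_{t_0-1\le u\le T}\ \sum_{t=t_0}^uJ_t\Big(\mathbb E[X_t\mid\mathcal F_{t-1}]-X_t\,\mathbb I\{t+\tau_t\le u\}\Big).$$
*Then $\mathbb E[\Xi_{t_0}\mid\mathcal F_{t_0-1}]\le100\,\nu\sqrt n$.*

*Proof.* We work conditionally on $\mathcal F_{t_0-1}$ and write $\kappa=\kappa(n)$. For $t>T$, set $J_t=0$ and let the outstanding rewards continue to arrive. The indicator $J_t$ is $\mathcal F_{t-1}$-measurable and vanishes for $t\ge t_0+n$. By the definition of $c_t$,
$$\sum_t\frac{J_t}{p_t(\pi_t)}\le\nu^2n.\tag{8}$$

*Step 1: delay classes.* Let $b_0=\lceil\kappa^2\rceil\le n$ and $b_j=\min\{4^jb_0,n\}$, stopping at the first index $\ell$ with $b_\ell=n$. A delay has

- class $0$ if $1+\tau\le b_0$,
- class $j\in[\ell]$ if $b_{j-1}<1+\tau\le b_j$,
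- class $\infty$ if $1+\tau>n$.

Let $q_j$ be the probability of class $j$. We have $b_0\le2\kappa^2$. On class $j\in[\ell]$ we have $b_j\le4\min\{1+\tau,n\}$, and Markov's inequality gives $q_j\le\kappa/\sqrt{b_{j-1}}\le2^{1-j}$. Consequently,
$$\sum_{j=0}^\ell q_j\sqrt{b_j}\le4\kappa,\qquad\sum_{j=0}^\ell\sqrt{q_j}\le5,\qquad q_\infty\sqrt n\le\kappa.\tag{9}$$

Let $E_{t,j}$ indicate that $\tau_t$ has class $j$, and define
$$X_{t,j}=J_tE_{t,j}X_t,\qquad m_{t,j}=\mathbb E[X_{t,j}\mid\mathcal F_{t-1}],\qquad U_{t,j}=J_tE_{t,j}\Big(1+\frac{\mathbb I\{a_t=\pi_t\}}{p_t(\pi_t)}\Big).$$
Then $0\le X_{t,j}\le U_{t,j}$, and $U_{t,j}$ is $\mathcal G_t$-measurable. Assumption 2 gives
$$\mathbb E[U_{t,j}\mid\mathcal G_{t-1}]=2q_jJ_t,\qquad\mathbb E[U_{t,j}^2\mid\mathcal G_{t-1}]\le\frac{4q_jJ_t}{p_t(\pi_t)}.\tag{10}$$
In particular, $0\le m_{t,j}\le2q_jJ_t$.

Split the sum defining $\Xi_{t_0}$ by class, and bound its maximum by the sum of the classwise maxima. Class $\infty$ contributes at most $2nq_\infty\le2\kappa\sqrt n$.

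*Step 2: one finite class.* Fix $j\le\ell$, and write $b=b_j$ and $q=q_j$. Cut $\{t_0,\dots,t_0+n-1\}$ into consecutive blocks $I_1,I_2,\dots$ of length $b$, the last possibly shorter. Put
$$\zeta_i=\sum_{t\in I_i}(m_{t,j}-X_{t,j}).$$
By the end of round $t+b-1$, the agent knows whether $\tau_t$ has class $j$, and if so it knows $r_t$. Thus $\zeta_i$ is known before block $i+2$ begins. It also has mean zero given the agent's information at the start of block $i$. The odd-indexed and even-indexed $\zeta_i$ therefore form two martingale difference sequences.

As $\zeta_i$ is a difference of two nonnegative sums,
$$\zeta_i^2\le(2q|I_i|)^2+\Big(\sum_{t\in I_i}U_{t,j}\Big)^2\le12q^2|I_i|^2+2\Big(\sum_{t\in I_i}(U_{t,j}-2qJ_t)\Big)^2.$$
The terms of the last sum are martingale differences for $(\mathcal G_t)$. By (8) and (10),
$$\sum_i\mathbb E\zeta_i^2\le12q^2bn+8q\nu^2n.$$
Applying Doob's $L^2$ inequality to each parity gives
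$$\mathbb E\max_i|\zeta_1+\dots+\zeta_i|\le2\sqrt2\Big(\sum_i\mathbb E\zeta_i^2\Big)^{1/2}\le10q\sqrt{bn}+8\nu\sqrt{qn}.$$

Now fix $u$. In blocks that end by round $u-b+1$, every reward of class $j$ has arrived by round $u$. These blocks contribute a partial sum of the $\zeta_i$. At most $2b$ other rounds $t\le u$ belong to a block, and each contributes at most $m_{t,j}\le2q$. Since $4bq\le4q\sqrt{bn}$, the expected maximum for class $j$ is at most
$$14q_j\sqrt{b_jn}+8\nu\sqrt{q_jn}.$$

*Step 3: summation.* By (9) and $\nu\ge\kappa\ge1$,
$$\mathbb E\,\Xi_{t_0}\le2+2\kappa\sqrt n+56\kappa\sqrt n+40\nu\sqrt n\le100\,\nu\sqrt n.\qquad∎$$

We now show that large regret would make every nearly optimal bettor rich.

**Lemma 5.** *Every bettor $z=(\pi,\nu)$ with $\nu\ge\kappa(n)$ satisfies*
$$R_T\le\frac3\eta\Big(1+\mathbb E\log_2W_{T+1}(z)\Big)+49\,\Delta(\pi).$$

*Proof.* Consider a session occupying rounds $t_0,\dots,t_1$, possibly cut short by the horizon. Let $Y_u$ and $\chi_u$ be the account and clock just before step 4 of round $u$, with initial values $Y_{t_0-1}=1$ and $\chi_{t_0-1}=0$.

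We have $J_t=1$ for $t_0\le t<t_1$. If $J_{t_1}=0$, the term omitted from the sum in $\Xi_{t_0}$ is at most $2$, and the added constant covers it. Hence (7) gives, for $t_0-1\le u\le t_1$,
$$Y_u\ge1+\frac{2\chi_u}n+\eta\sum_{t=t_0}^u\big(\rho_t-\Delta_t(\pi)\big)-\eta\,\Xi_{t_0}.\tag{11}$$

Let $A$ be the number of sessions started by round $T$, and let $B$ be the number that end in a halving. The event that a session starts in round $t_0$ belongs to $\mathcal F_{t_0-1}$. By Lemma 4, $\mathbb E[\eta\,\Xi_{t_0}\mid\mathcal F_{t_0-1}]\le1/32$.

First take $u=t_1-1$ in (11). Since $Y_u<2$ and $\rho_{t_1}\le1$,
$$\eta\sum_{t=t_0}^{t_1}\rho_t\le1+\eta+\eta\,\Xi_{t_0}+\eta\sum_{t=t_0}^{t_1}\Delta_t(\pi).$$
Summing over sessions and taking expectations yields
$$\eta R_T\le\tfrac32\,\mathbb EA+\eta\Delta(\pi).\tag{12}$$

Next take $u=t_1$. Suppose that both $\eta\,\Xi_{t_0}$ and $\eta\sum_{t=t_0}^{t_1}\Delta_t(\pi)$ are at most $1/8$. Then $Y_{t_1}\ge\frac34+2\chi_{t_1}/n$. So $Y_{t_1}\ge3/4$, and $\chi_{t_1}\ge n$ implies $Y_{t_1}\ge2$. Such a session cannot end in a halving. Markov's inequality now gives
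$$\mathbb EB\le\tfrac14\,\mathbb EA+8\eta\Delta(\pi).$$
At least $A-1$ sessions are completed, so $\log_2W_{T+1}\ge A-1-2B$. Therefore
$$\mathbb EA\le2+2\,\mathbb E\log_2W_{T+1}+32\eta\Delta(\pi).$$
Substituting this into (12) proves the lemma. ∎

*Proof of Theorem 2.* If $\Gamma>T$, then $\Psi(\Gamma)=T$ and (5) is trivial. Otherwise $T/\Gamma\le n\le\min\{T,2T/\Gamma\}$. In all three cases, $\mathcal V$ contains a scale $\nu$ with
$$\kappa(n)\le\nu\le\sqrt K+2\kappa(n)\le\sqrt K+2\sqrt2\,\kappa(T/\Gamma).$$

Let $Q$ be any distribution on the support of $P_0$. Jensen's inequality and Lemma 3 give
$$\sum_\pi Q(\pi)\log W_{T+1}(\pi,\nu)\le{\rm KL}(Q\|P_0)+\log|\mathcal V|+6\Gamma+\log\tfrac43.$$
Suppose that ${\rm KL}(Q\|P_0)+\log|\mathcal V|\le\Gamma$. Averaging Lemma 5 over $Q$, with $1/\eta=3200\,\nu\sqrt n$, gives
$$R_T\le C\big(\sqrt{K\Gamma T}+\Psi(\Gamma)\big)+49\sum_\pi Q(\pi)\Delta(\pi).\tag{13}$$

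Note that $|\mathcal V_0|\le\log(8T)$. In cases (b) and (c), take $Q$ to be the point mass at an optimal policy. Then ${\rm KL}(Q\|P_0)=\log N$, and the last term of (13) vanishes.

In case (a) we use a Gaussian comparator, as in [19]. Let $Q$ be the distribution of the greedy policy of $\mathbf g\sim\mathcal N(\mathbf h,\boldsymbol\Lambda)$, where $\boldsymbol\Lambda=\mathbf H(\mathbf H+\lambda\mathbf I)^{-1}\preceq\mathbf H/\lambda$. By data processing and the formula for the divergence between Gaussians,
$${\rm KL}(Q\|P_0)\le\tfrac\lambda2\,\mathbf h^\top\mathbf H^{-1}\mathbf h+\tfrac12\log\det(\mathbf I+\mathbf H/\lambda)\le\Gamma-\log|\mathcal V_0|.$$
The greedy policy satisfies $\Delta_t\le2\max_a|g_{t,a}-h(\mathbf x_{t,a})|$. By Cauchy–Schwarz and the inequality $y/(1+y)\le\log(1+y)$,
$$\sum_\pi Q(\pi)\Delta(\pi)\le2\sqrt{T\,{\rm tr}\,\boldsymbol\Lambda}\le2\sqrt{T\log\det(\mathbf I+\mathbf H/\lambda)}\le2\sqrt{\Gamma T}.$$
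Substituting this into (13) completes the proof. ∎

**Remark 1.** Suppose that $T\ge2$ and that $\xi_t$ is only $R$-sub-Gaussian given $\mathcal F_{t-1}$ and $a_t$. Clip the rewards to $[-b,1+b]$, where $b=R\sqrt{2\log T}$. This moves each conditional mean by at most $2\int_b^\infty e^{-y^2/(2R^2)}dy\le3R/T$. Since (13) allows arbitrary conditional means, it applies to the clipped rewards after rescaling them to $[0,1]$. Hence (5) holds with an additional factor $O(1+R\sqrt{\log T})$.

### C. Adversarial Rewards

We pass to a Bayesian problem by minimax duality, as in [20]. There the noise is centred given the observed information by construction, which is all that Lemmas 3–5 require.

*Proof of Theorem 3.* An adversary can generate the instance of Theorem 1(b) by drawing all shocks in advance and computing $y_t$ after seeing $\tau_t$. This proves the lower bound.

For the upper bound, we may assume that rewards are binary. Indeed, the agent can replace each received reward by a Bernoulli variable with that mean. This is equivalent to facing a randomized adversary with binary rewards, and it preserves the regret. We may also merge all delay values of at least $T$, since their exact value serves only as private randomness for the adversary.

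Let the adversary's pure strategy include the index $i\in[N]$ of the comparator. The game is now finite. By the minimax theorem, it suffices to find a good agent against each fixed mixed strategy of the adversary.

Fix such a strategy, and let $I$ be its random comparator index. Include the advice $e_1,\dots,e_t$ in $\mathcal F_{t-1}$. For each $i$, define
$$\mu^i_t(a)=\mathbb E[y_t(a)\mid\mathcal F_{t-1},I=i],\qquad\pi^i_t\in\arg\max_a\mu^i_t(a).$$
These are functions of the observed history. They do not depend on the agent's strategy, because its action probabilities cancel in Bayes' formula. On histories that are impossible when $I=i$, define them arbitrarily. Run Algorithm 1 on the policies $\pi^1,\dots,\pi^N$, with the parameters of Theorem 2(c).

Condition on $I=i$. Assumption 2 still holds, because each delay is a fresh draw. Given $\mathcal F_{t-1}$, the action $a_t$ is independent of $y_t$, so the conditional mean of $r_t$ is $\mu^i_t(a_t)$. We are thus in the setting of Section IV-B with $\Delta(\pi^i)=0$. By (13),
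$$\mathbb E\sum_t\big(y_t(e_{t,i})-y_t(a_t)\big)\le\mathbb E\sum_t\Big(\max_a\mu^i_t(a)-\mu^i_t(a_t)\Big)\le C\big(\sqrt{KT\log_2N}+\Psi(\log_2N)\big).$$
Averaging over $I$ completes the proof. ∎

## V. Examples and Discussion

### A. Benchmark Bounds

Fix $K$ and $N$. The total-delay bound of [8] scales as $\sqrt{T(1+\mathbb E\tau)}$. Skipping delays above a threshold $w$, as in [9], [10], and replacing the resulting counts by their expectations gives the smaller quantity
$${\rm Skip}(T)=\inf_w\Big\{T\,\mathbb P(\tau>w)+\sqrt{T\,\mathbb E\big[(1+\tau)\mathbb I\{\tau\le w\}\big]}\Big\}.$$
Splitting (2) at $w$ and applying Jensen's inequality shows that $\Psi(1)\le{\rm Skip}(T)$ for every distribution. The earlier bounds also cover arbitrary delay sequences, whereas ours use Assumption 2.

### B. Delay Distributions

For tails $\mathbb P(\tau>u)\asymp u^{-\alpha}$, the identity
$$\kappa(n)=1+\int_1^n\frac{\mathbb P(1+\tau>u)}{2\sqrt u}\,du$$
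gives the following orders. The last column holds both under Assumption 1 with a realizable class and in the adversarial game.

| Tail index | ${\rm Skip}(T)$ | Minimax regret |
|---|---|---|
| $\alpha>1$ | $\sqrt T$ | $\sqrt T$ |
| $\alpha=1$ | $\sqrt{T\log T}$ | $\sqrt T$ |
| $1/2<\alpha<1$ | $T^{1/(1+\alpha)}$ | $\sqrt T$ |
| $\alpha=1/2$ | $T^{2/3}$ | $\sqrt T\log T$ |
| $0<\alpha<1/2$ | $T^{1/(1+\alpha)}$ | $T^{1-\alpha}$ |

At $\alpha=1/2$, each of the $\Theta(\log T)$ delay scales costs $\Theta(\sqrt T)$, and the shared random walk makes these costs add.

The experiments in [1] use uniform, exponential and Pareto delays with comparable means. For the first two families, $\mathbb E\sqrt{1+\tau}\asymp\sqrt{1+\mathbb E\tau}$. For the Pareto family, with scale $1$ and shape $a>1$, the half moment after rounding up is at most $\sqrt3\,a/(a-\frac12)\le2\sqrt3$, however large the mean is. So in the worst case, uniform and exponential delays multiply the regret by the square root of their mean, while these Pareto delays cost only a constant factor.

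## VI. Conclusion

When reward noise is centred only given the observed feedback, the price of delay is the truncated half moment of the delay distribution. For a fixed number of arms, we proved this up to constants for finite policy classes and adversarial rewards, and up to $\sqrt{\log T}$ for neural CBs. Algorithm 1 maintains a state for every policy, and the strategy of Theorem 3 comes from a minimax argument, so neither is claimed to be computationally efficient. It remains open whether a trained network can attain the same rate, and whether the factor $\sqrt K$ can be removed in the neural setting.
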